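\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sq}{\mathbin{\square}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Verification Theorem for Time-Inconsistent Singular Control with a Running Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the verification theorem of Dai, Guan, Liang and Luo for singular control with non-exponential discounting and a running minimum. The theorem states that a piecewise smooth solution of the extended HJB system yields an equilibrium, provided that its free boundary is a continuous graph, the associated control law is admissible, and certain integrability and transversality conditions hold. The proof rests on one pathwise identity. Along the candidate control it identifies the value function, and along a perturbation it gives the equilibrium inequality. No local time calculus is needed, and the growth restriction on perturbations disappears. Of the four integrability conditions originally imposed on perturbations, we drop two. The other two are assumed in the form that the original proof uses, which is stronger than their printed form. For nonnegative rewards, a one-sided bound on the generator can replace both.

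\vspace{0.1in}
\noindent\textbf{Keywords}: singular control; non-exponential discounting; running minimum; verification theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a singular control problem one chooses a nondecreasing process that may jump, such as the total amount of dividends paid by a firm; see, e.g., \citet*{BSW1980} and \citet*{JS1995}. When discounting is not exponential, a plan that is optimal today need not be optimal tomorrow. Following \citet*{Strotz1955}, one then looks for an equilibrium among the successive selves of the controller. Candidates come from an extended Hamilton--Jacobi--Bellman (abbr.\ HJB) system, and a verification theorem shows that they are equilibria; see \citet*{BKM2016} for regular controls.

For singular controls, this program was started by \citet*{LLY2024}. \citet*{DGLL2026} add bankruptcy and a running minimum, using the integrals of \citet*{FR2025}. Their main result, Theorem~1, also allows the second derivative of the value function to jump across a free boundary that is merely continuous. Two later verification theorems are close to it. \citet*{JLL2026} treat mixed regular and singular controls with globally smooth functions. \citet*{CGLL2026} treat dividends under regime switching, with a $C^2$ value function that is assumed to equal the auxiliary function at zero discount lag. Neither covers the theorem of \citet{DGLL2026}.

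The proof in \citet{DGLL2026} has three laborious parts. First, it expands the auxiliary functions, their diagonal and the value function separately, and then compares the results. Second, it crosses the free boundary by means of the local time formula of \citet*{Peskir2007}. Third, it passes to the limit in each term of the expansion along a perturbation. This calls for an integrable bound on each term, a growth restriction on the perturbation (the $O(h)$-condition), and a separate treatment of an initial jump. The $O(h)$-condition is then removed by a further argument, under growth assumptions on the data.

We compare two processes instead. The first is the payoff process $G^s$ of the self who acts at time $s$. The second is the process $U$ that the HJB inequality makes a local supermartingale. Their increments over $[s,r)$ differ by an explicit remainder and by the increment of the gap between the candidate value and the actual payoff. The remainder is $o(r-s)$ along every path of every admissible control, simply because paths have right limits. Along the candidate control, this shows that the gap has constant mean and so is zero. Along a perturbation, it gives the equilibrium inequality.

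Several ingredients are known. The process $U$ belongs to the equivalent time-consistent problem of \citet[Section~8]{BKM2016}; compare the extended dynamic programming principle of \citet*{HP2020}. The terms of our remainder are estimated in the proof of Proposition~3 of \citet{DGLL2026}, and they appear in the hypotheses of \citet{JLL2026}. In their dividend model, \citet{CGLL2026} already absorb the initial jump into It\^o's formula and avoid the $O(h)$-condition. Smoothing a function before applying It\^o's formula is standard; see \citet*[Section~5]{Wilson2019} for a change-of-variable formula across a continuous surface.

The contribution of this paper is threefold. First, we prove the verification theorem (Theorem~\ref{th:main}) by using the remainder in an exact identity, so that one estimate serves both halves of the argument. The diagonal of the auxiliary family is never expanded, and the classical It\^o formula is the only change-of-variable formula we quote. Second, the proof needs neither the $O(h)$-condition nor the original bounds on the generator, the marginal values and the reward rates along perturbations. Two integrability conditions on perturbations remain. We state them in the form that the original proof uses, which is stronger than the printed form; Remarks~\ref{rem:model} and~\ref{rem:hyp} compare the formulations. Third, for nonnegative rewards we replace both conditions by a one-sided bound on the generator (Proposition~\ref{prop:pos}).

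Section~\ref{sec:model} describes the model and states the version of It\^o's formula that we need. Section~\ref{sec:hjb} contains the theorem and its proof, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves the version of It\^o's formula.

\section{Model Setting}\label{sec:model}

We recall the model of \citet{DGLL2026} in a compact notation. Let $B$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_r\}_{r\ge0}$. A state is a point $z=(x,m,y,t)$, whose coordinates are the wealth, its running minimum, the cumulative control and the time. For a function $a:\R\to\R$, put
\[
\Q=\{z: x\ge m,\ y\ge0,\ t\ge0\},\quad
\mathcal R_a=\{z\in\Q: x<a(m)\},\quad
\Q_a=\Q\setminus\mathcal R_a .
\]
A control started at $z\in\Q_a$ is an adapted, nondecreasing, c\`adl\`ag process $\{D_r\}_{r\ge t}$ with $D_{t-}=y$. It drives the system
\begin{equation}\label{eq:sde}
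\begin{cases}
\d X_r=\mu(X_r,M_r,D_r,r)\,\d r+\sigma(X_r,M_r,D_r,r)\,\d B_r-\d D_r,\\
M_r=m\wedge\inf_{t\le v\le r}X_v,\qquad (X_{t-},M_{t-})=(x,m).
\end{cases}
\end{equation}
The bankruptcy time $\tau$ is the first $r\ge t$ at which $(X_r,M_r,D_r,r)\in\overline{\mathcal R_a}$. We freeze $X$, $M$ and $D$ at $\tau$, let time run on, and work with the \emph{left-continuous} state
\[
Z_r=(X_{r-},M_{r-},D_{r-},r),\qquad r\ge t .
\]
Thus $Z_t=z$. A jump at time $r$ takes the state from $Z_r$ to $Z_{r+}$ along the \emph{jump path}
\[
\gamma_r(\theta)=\big(X_{r-}-\theta,\ M_{r-}\wedge(X_{r-}-\theta),\ D_{r-}+\theta,\ r\big),\qquad 0\le\theta\le\Delta D_r .
\]

For a function $k$ of the state, the integrals of \citet{FR2025} define two random measures on $[t,\infty)$:
\begin{align*}
k\diamond\d D&=k(Z_r)\,\d D^c_r+\sum_r\Big(\int_0^{\Delta D_r}k(\gamma_r(\theta))\,\d\theta\Big)\delta_r,\\
k\sq\d M&=k(Z_r)\,\d M^c_r-\sum_r\Big(\int_0^{\Delta D_r}k(\gamma_r(\theta))\mathbf 1_{\{\theta>X_{r-}-M_{r-}\}}\,\d\theta\Big)\delta_r .
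\end{align*}
Here $D^c$ and $M^c$ are the continuous parts, and $\delta_r$ is the unit mass at $r$. The second measure depends only on the values of $k$ on $\{x=m\}$. The reward measure and the payoff are
\begin{gather*}
R(\d r)=H(Z_r)\mathbf 1_{\{r\le\tau\}}\,\d r+c\diamond\d D+h\sq\d M,\\
J(z;D)=\E\int_{[t,\infty)}\beta(r-t)\,R(\d r),
\end{gather*}
where $h=h(m,y,t)$. We set $J=-\infty$ if the negative part of $\beta(r-t)R(\d r)$ has infinite expected mass. The total variation and the negative part of $R$ are written $|R|$ and $R^-$.

\begin{assumption}\label{as}
The Borel functions $\mu$ and $\sigma$ have linear growth and are Lipschitz in $(x,m,y)$, uniformly in $t$. The functions $a$, $H$, $c$ and $h$ are continuous. The discount function $\beta\in C^1[0,\infty)$ is nonincreasing, and $\beta(0)=1$.
\end{assumption}

\begin{definition}\label{def:control}
A control is \emph{admissible} if Eq.~\eqref{eq:sde} has a unique strong solution and the state, together with its jump paths, stays in $\Q_a$ up to and including time $\tau$.
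\end{definition}

\begin{definition}\label{def:law}
Let $(W,P)$ be a partition of $\Q$ with $P$ closed. It is an \emph{admissible law} if the following hold for each initial state $z\in\Q_a$.\\
(a) There is a unique control $\hat D$ that keeps $Z_{r+}$ in $\overline W$ for $t\le r\le\tau$ and acts only in $P$, that is, $\mathbf 1_W\diamond\d\hat D=0$. We say that the law \emph{generates} $\hat D$.\\
(b) The control $\hat D$ is admissible, and $\E\int_{[t,\infty)}|\beta(r-s)|\,|R|(\d r)<\infty$ for $0\le s\le t$.
\end{definition}

\begin{definition}\label{def:eq}
Given an admissible law and an admissible control $L$ started at $z$, let $D^\eps$ follow $L$ on $[t,t+\eps)$ and then, unless bankruptcy has occurred, follow the control that the law generates from $Z_{t+\eps}$. The law is an \emph{equilibrium} if, for all $z\in\Q_a$ and all such $L$,
\begin{equation}\label{eq:equil}
\limsup_{\eps\downarrow0}\frac{J(z;D^\eps)-J(z;\hat D)}{\eps}\le0 .
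\end{equation}
\end{definition}

\begin{remark}\label{rem:model}
\citet{DGLL2026} require Eq.~\eqref{eq:equil} only when $L_{(t+\eps)-}-L_t\le C\eps$, which is their $O(h)$-condition. Our notion of equilibrium is therefore stronger. We have also made two conventions explicit. First, constraints on the state apply along jump paths. They use this in their Eq.~(3.16) and at the end of their Step~3, and \citet[Definition~2.1]{JLL2026} write it out for generated controls. Second, we read their requirement that a payoff be well defined as saying that expected gains and expected losses are not both infinite. Our $J$ then agrees with theirs.
\end{remark}

Define
\[
\A\varphi=\varphi_t+\mu\varphi_x+\tfrac12\sigma^2\varphi_{xx},\qquad \B\varphi=\varphi_y-\varphi_x .
\]
A function is of class $C^{2,1,1,1}$ if it is $C^1$ and $\varphi_{xx}$ is continuous. As usual, smoothness on $\overline W$ or on $P$ means that the restriction to that set has an extension to $\R^4$ of the stated class.

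\begin{proposition}\label{prop:ito}
Let $(W,P)$ be an admissible law such that $\partial W$ is the graph $x=b(m,y,t)$ of a continuous function. Let $\varphi\in C^{2,1,1,1}(\overline W)\cap C^1(P)$, with $\varphi_x$ continuous on $\Q_a$. Then $\varphi$ is continuously differentiable on $\Q_a$, and
\begin{equation}\label{eq:ito}
\d\varphi(Z)=\A\varphi(Z_r)\,\d r+\B\varphi\diamond\d D+\varphi_m\sq\d M+(\sigma\varphi_x)(Z_r)\,\d B_r
\end{equation}
holds on $[t,\tau]$, jumps at both ends included, in each of the following cases.\\
(a) $D=\hat D$, and on $\partial W$ the derivative $\varphi_{xx}$ is taken from $W$.\\
(b) $D$ is any admissible control, $\varphi\in C^{2,1,1,1}(P)$, and on $\partial W$ the derivative $\varphi_{xx}$ is the limit from the right in $x$.\\
If $\varphi$ is given only from time $s$ on, the same holds from time $s\vee t$ on.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app}.
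\end{proof}

\section{The Extended HJB System}\label{sec:hjb}

The unknowns are a function $V$ on $\Q$ and a family $f^s(z)=f(z,s)$, defined for $z=(x,m,y,t)\in\Q$ and $0\le s\le t$. One should think of $f(z,s)$ as the payoff from $z$ as valued by the self at time $s$. We write
\[
\dot f=\partial f/\partial s,\qquad g(z)=f(z,t).
\]

\begin{theorem}[Verification Theorem]\label{th:main}
Let Assumption~\ref{as} hold, put $W=\{\B V+c<0\}$ and $P=\{\B V+c=0\}$, and suppose the following.\\
(1) The boundary $\partial W$ is the graph $x=b(m,y,t)$ of a continuous function. We have $V\in C^{2,1,1,1}(\overline W)\cap C^{2,1,1,1}(P)$ and $f^s\in C^{2,1,1,1}(\overline W)\cap C^1(P)$. On $\Q_a$, the functions $V_x$ and $f^s_x$ are continuous, and $\dot f$ is continuous in $(z,s)$.\\
(2) For each $z\in\Q_a$ and each admissible control, there is $\eps_0>0$ such that
\[
\E\Big[\sup_{t\le s\le r\le t+\eps_0}|\dot f(Z_r,s)|\Big]<\infty,\qquad
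\E\int_t^{(t+\eps_0)\wedge\tau}(\sigma V_x)^2(Z_r)\,\d r<\infty .
\]
(3) In $\Q_a$, for $0\le s\le t$,
\begin{align}
&\max\{\A V+H-\dot f(\cdot,t),\ \B V+c\}=0 &&\text{off }\partial W,\label{eq:hjb}\\
&\A f^s+\beta(t-s)H=0 &&\text{on }\overline W,\label{eq:fW}\\
&\B f^s+\beta(t-s)c=0 &&\text{on }P,\label{eq:fP}\\
&V_m+h=0,\quad f^s_m+\beta(t-s)h=0 &&\text{on }\{x=m\},\label{eq:neu}\\
&V=f^s=0 &&\text{on }\{x=a(m)>m\}.\label{eq:dir}
\end{align}
The resulting equation $\A V+H=\dot f(\cdot,t)$ on $W$ is understood to hold up to $\partial W$, as it does automatically if $\mu$ and $\sigma$ are continuous in time.\\
(4) The law $(W,P)$ is admissible.\\
(5) Along the control $\hat D$ generated from any $z\in\Q_a$, and for $\varphi=V$, $g$ and $f^s$ with $s\le t$,
\[
\E\Big[\sup_{t\le r\le\tau}|\varphi(Z_{r+})|\Big]<\infty,\qquad
\lim_{T\to\infty}\E\big[|\varphi(Z_{T+})|\mathbf 1_{\{T<\tau\}}\big]=0 .
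\]
Then $(W,P)$ is an equilibrium. Moreover, for $z\in\Q_a$ we have $V(z)=J(z;\hat D)$ and, with $R$ the reward measure of $\hat D$,
\begin{equation}\label{eq:rep}
f(z,s)=\E\int_{[t,\infty)}\beta(r-s)\,R(\d r),\qquad 0\le s\le t .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We compare two processes. Fix $z\in\Q_a$ and an admissible control, and define
\begin{align*}
U_r&=V(Z_r)+R([t,r))-\int_t^r\dot f(Z_v,v)\,\d v, && r\ge t,\\
G^s_r&=f(Z_r,s)+\int_{[s\vee t,r)}\beta(v-s)\,R(\d v), && r\ge s\vee t.
\end{align*}
By Eq.~\eqref{eq:dir} and continuity, $V$ and $f$, and hence $\dot f$, vanish on $\Q_a\cap\overline{\mathcal R_a}$. So both processes are constant after $\tau$. Put $N_r=\int_t^{r\wedge\tau}(\sigma V_x)(Z_v)\,\d B_v$. Proposition~\ref{prop:ito}(b) gives, on $[t,\tau]$,
\begin{equation}\label{eq:dU}
\d U-\d N=\big(\A V+H-\dot f(\cdot,r)\big)(Z_r)\,\d r+(\B V+c)\diamond\d D+(V_m+h)\sq\d M .
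\end{equation}
The last term vanishes by Eq.~\eqref{eq:neu}. The other two are nonpositive by Eq.~\eqref{eq:hjb}, whose inequalities extend to $\partial W$ on letting $x\downarrow b$. Hence
\begin{equation}\label{eq:super}
U_r\le V(z)+N_r\qquad\text{for every admissible control.}
\end{equation}
For $\hat D$ we use Proposition~\ref{prop:ito}(a). The state stays in $\overline W$ and the control acts only in $P$, so the right-hand side of Eq.~\eqref{eq:dU} vanishes. By Eqs.~\eqref{eq:fW}--\eqref{eq:neu}, so do the corresponding three terms for $G^s$. Thus, up to $\tau$,
\begin{equation}\label{eq:mart}
\d U=(\sigma V_x)(Z_r)\,\d B_r,\qquad \d G^s=(\sigma f^s_x)(Z_r)\,\d B_r\qquad\text{for }\hat D .
\end{equation}

Now put $u=V-g$. For $t\le s\le r$ we have $f(Z_r,s)=g(Z_r)-\int_s^r\dot f(Z_r,v)\,\d v$. Substituting this in the definition of $G^s$ gives, for every admissible control, the identity
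\begin{equation}\label{eq:key}
(G^s_r-G^s_s)+\big(u(Z_r)-u(Z_s)\big)=(U_r-U_s)+\Err(s,r),
\end{equation}
where
\[
\Err(s,r)=\int_{(s,r)}\big(\beta(v-s)-1\big)R(\d v)+\int_s^r\big(\dot f(Z_v,v)-\dot f(Z_r,v)\big)\,\d v .
\]
A jump at time $s$ does not enter the first integral, because $\beta(0)=1$. As $r\downarrow s$, the interval $(s,r)$ decreases to the empty set, and both $Z_v$ and $Z_r$ tend to $Z_{s+}$. Therefore, along every path,
\begin{equation}\label{eq:small}
\frac{|\Err(s,r)|}{r-s}\le\max_{[0,r-s]}|\beta'|\cdot|R|((s,r))+\sup_{s<v<r}|\dot f(Z_v,v)-\dot f(Z_r,v)|\longrightarrow0 .
\end{equation}

\textbf{Step 2.} We identify $f$ and $V$. Take the control $\hat D$ and, for $n>|z|$, let $\rho=\inf\{r\ge t:|Z_{r+}|\ge n\}$. Since $Z$ is left-continuous, $|Z|\le n$ on $[t,\rho]$. Since $\hat D$ and $M$ are monotone, $|R|([t,\rho))$ is also bounded by a constant. The stochastic integrals in Eq.~\eqref{eq:mart}, stopped at $\rho$, have bounded integrands and are martingales. For $s\le t\le T$, this gives
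\begin{equation}\label{eq:floc}
f(z,s)=\E\Big[f(Z_{T\wedge\rho},s)+\int_{[t,T\wedge\rho)}\beta(v-s)\,R(\d v)\Big].
\end{equation}

Next consider the left-continuous function $\phi(r)=\E[u(Z_{r\wedge\rho})]$. For $t\le s<r$, apply Eq.~\eqref{eq:key} on the event $\{\rho>s\}$, with $r\wedge\rho$ in place of $r$. The increments of $G^s$ and $U$ have mean zero. By Eq.~\eqref{eq:small} and bounded convergence,
\[
\phi(r)-\phi(s)=\E\big[\Err(s,r\wedge\rho)\mathbf 1_{\{\rho>s\}}\big]=o(r-s)\qquad\text{as }r\downarrow s .
\]
So $\phi$ is continuous and has right derivative zero everywhere. It is therefore constant, that is,
\begin{equation}\label{eq:uloc}
u(z)=\E[u(Z_{T\wedge\rho})].
\end{equation}

In Eqs.~\eqref{eq:floc} and~\eqref{eq:uloc}, let $n\to\infty$. Then let $T\to\infty$, avoiding the countably many times at which $\hat D$ jumps with positive probability, so that $Z_T=Z_{T+}$ a.s. Condition~(5), Definition~\ref{def:law}(b) and dominated convergence give Eq.~\eqref{eq:rep} and $u(z)=0$. Hence $V=g=J(\cdot\,;\hat D)$ on $\Q_a$.

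\textbf{Step 3.} We prove Eq.~\eqref{eq:equil}. Let all processes now belong to the perturbation $L$, and decrease $\eps_0$ so that $\beta(\eps_0)>0$. If $J(z;D^\eps)=-\infty$ for all $\eps\le\eps_0$, there is nothing to prove. Otherwise, decrease $\eps_0$ again so that $J(z;D^{\eps_0})>-\infty$. As $D^{\eps_0}=L$ before time $t+\eps_0$, the loss $R^-([t,t+\eps_0))$ is then integrable.

For $\eps\le\eps_0$, put $Y_\eps=G^t_{t+\eps}-V(z)-N_{t+\eps}$. Since $u=0$, Eqs.~\eqref{eq:key} and~\eqref{eq:super} give $Y_\eps\le\Err(t,t+\eps)$. Hence $\limsup_{\eps\downarrow0}Y_\eps/\eps\le0$ a.s.\ by Eq.~\eqref{eq:small}. Because $\beta\le1$, we also have the integrable majorant
\begin{equation}\label{eq:major}
\frac{Y_\eps}{\eps}\le\max_{[0,\eps_0]}|\beta'|\cdot R^-([t,t+\eps_0))+2\sup_{t\le s\le r\le t+\eps_0}|\dot f(Z_r,s)| .
\end{equation}

By Eq.~\eqref{eq:rep}, the reward of $D^\eps$ from time $t+\eps$ on, discounted to time $t$, has conditional mean $f(Z_{t+\eps},t)$ given $\mathcal F_{t+\eps}$. This includes the case $\tau<t+\eps$, where both are zero. Thus $J(z;D^\eps)$ is either $-\infty$ or $\E[G^t_{t+\eps}]$, and in both cases
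\[
J(z;D^\eps)-J(z;\hat D)\le\E[N_{t+\eps}]+\E[Y_\eps].
\]
By Condition~(2), $\E[N_{t+\eps}]=0$. Dividing by $\eps$ and applying Fatou's lemma with the majorant in Eq.~\eqref{eq:major} proves Eq.~\eqref{eq:equil}.
\end{proof}

\begin{remark}\label{rem:hyp}
Conditions (1) and (3)--(5) are taken from Theorem~1 of \citet{DGLL2026}. They write $\A g-\A f^t$ for $\dot f(\cdot,t)$; the two agree by the chain rule. The equation for $V$ up to $\partial W$ is used in their Step~2, and the joint continuity of $\dot f$ in their Step~3.

Condition~(2) takes the place of their Eqs.~(3.1)--(3.3) and (3.13). We drop their Eqs.~(3.1) and (3.3), which bound $\A V$, $\B V$, $V_m$ and the reward rates. We keep the other two, but not as printed. Their Eq.~(3.13) is printed without an expectation, and in that form it always holds; yet it is invoked to make $N$ a martingale. Their Eq.~(3.2) is printed separately for each end time $r$; yet it is invoked as a majorant in Fatou's lemma as $r\downarrow t$. Condition~(2) states them in the form that justifies these uses. The corresponding hypotheses of \citet[Eqs.~(3.5) and (3.6)]{JLL2026} likewise contain the expectation and the supremum over end times. We do not know whether the printed forms suffice for rewards of arbitrary sign.
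\end{remark}

For nonnegative rewards, neither of these two conditions is needed.

\begin{proposition}\label{prop:pos}
Suppose that $\beta$, $H$, $c$ and $-h$ are nonnegative. Then Theorem~\ref{th:main} holds with Condition~(2) replaced by the following: for each $z\in\Q_a$ and each admissible control, there is $\eps_0>0$ such that
\[
S=\sup_{t\le r\le(t+\eps_0)\wedge\tau}(\A V+H)^+(Z_r)
\]
is integrable, where $\A V$ is read as in Proposition~\ref{prop:ito}(b).
\end{proposition}

\begin{proof}
Condition~(2) was used only to obtain $\E[N_{t+\eps}]\le0$ and an integrable majorant for $Y_\eps/\eps$. Now $R\ge0$, so Step~2 and the monotonicity of $\beta$ give $0\le f^s\le V$ on $\Q_a$. Together with Eq.~\eqref{eq:dU}, this yields
\[
0\le G^t_r\le V(Z_r)+R([t,r))\le V(z)+N_r+(r-t)S,\qquad t\le r\le t+\eps_0 .
\]
So the local martingale $N$ has an integrable lower bound on this interval, whence $\E[N_{t+\eps}]\le0$. The same display gives $Y_\eps/\eps\le S$.
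\end{proof}

If $H$ or $h$ is bounded, the integrability of $S$ follows from Eqs.~(3.1) and (3.3) of \citet{DGLL2026} as printed. This covers pure dividend payoffs, for which $H=h=0$ and $c\ge0$.

\section{Conclusion}\label{sec:concl}

Under the hypotheses of Theorem~\ref{th:main}, verification reduces to the identity~\eqref{eq:key} and the pathwise estimate~\eqref{eq:small}. The HJB inequality is applied before the length of the perturbation tends to zero, so its individual terms need neither continuity along the path nor integrable bounds. It remains open whether Condition~(2) can be weakened to the printed conditions of \citet{DGLL2026} for rewards of arbitrary sign.

\appendix
\section{Proof of Proposition~\ref{prop:ito}}\label{app}

We first show that $\varphi$ is $C^1$. Let $\varphi^\pm$ be $C^1$ extensions of $\varphi$ from the two sides of $\partial W$, and put $\psi=\varphi^+-\varphi^-$. Let $\Gamma$ be the part of $\partial W$ interior to $\Q_a$. Then $\psi=\psi_x=0$ on $\Gamma$. Suppose that $\psi_y\ne0$ at a point of $\Gamma$, and freeze $m$ and $t$. By the implicit function theorem, the nearby zeros of $\psi$ form a $C^1$ curve $y=\kappa(x)$ with $\kappa'=-\psi_x/\psi_y$. Thus $y=\kappa(b(y))$ and $\kappa'(b(y))=0$ for all $y$ in an open interval $I$. Since $b(I)$ is connected, $\kappa$ is constant on it, which contradicts $y=\kappa(b(y))$. The same argument applies to $\psi_m$ and $\psi_t$, so $\varphi^+$ and $\varphi^-$ have the same gradient on $\overline\Gamma$. Near any other point, $\Q_a$ lies on one side of the graph, and $\varphi$ agrees there with $\varphi^+$ or $\varphi^-$. Hence $\varphi$ is $C^1$ on $\Q_a$.

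Along a jump path we therefore have, for all but one value of $\theta$,
\[
\frac{\d}{\d\theta}\varphi(\gamma_r(\theta))=\B\varphi(\gamma_r(\theta))-\varphi_m(\gamma_r(\theta))\mathbf 1_{\{\theta>X_{r-}-M_{r-}\}} .
\]
So the two sides of Eq.~\eqref{eq:ito} have the same jumps. For a $C^2$ function, their continuous parts agree by the classical It\^o formula \citep[Theorem~II.33]{Protter2004}, since $M$ and $D$ have finite variation. The only second derivative that occurs is $\varphi_{xx}$, so mollification extends this to functions of class $C^{2,1,1,1}$.

(a) For $t<r\le\tau$, both $Z_r$ and $Z_{r+}$ lie in $\overline W$. We may therefore compute the continuous part with the $C^{2,1,1,1}$ extension of $\varphi$ from $\overline W$, which gives Eq.~\eqref{eq:ito}.

(b) The set $\Q_a$ is stable under increasing $x$. For $\eta>0$, put
\[
\varphi^\eta(x,m,y,t)=\frac1\eta\int_\eta^{2\eta}\varphi(x+\theta,m,y,t)\,\d\theta .
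\]
Since $\varphi$ is $C^1$, this function is $C^{2,1,1,1}$ on a neighborhood of $\Q_a$ in $\R^2\times[0,\infty)^2$, and so it satisfies Eq.~\eqref{eq:ito}. As $\eta\downarrow0$, the function $\varphi^\eta$ and its gradient converge to $\varphi$ and its gradient, locally uniformly on $\Q_a$. Each line parallel to the $x$-axis meets $\partial W$ at most once, and $\varphi_x$ is continuous. Hence $\varphi^\eta_{xx}$ is the average of $\varphi_{xx}$ over $[x+\eta,x+2\eta]$, and it converges pointwise and locally boundedly to the right limit of $\varphi_{xx}$. On a bounded time interval, the state and its jump paths stay in a compact subset of $\Q_a$, depending on the sample path. Dominated convergence for ordinary and stochastic integrals now gives Eq.~\eqref{eq:ito} for $\varphi$.

If $\varphi$ is given only from time $s$ on, the same proof applies with the time axis restricted to $[s,\infty)$. \qed

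\end{document}
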